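# A Short Proof of the 2-approximation for Minimum Cost {0, 1, 2} Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each pair of vertices in a graph with nonnegative edge costs must be joined by 0, 1 or 2 internally disjoint paths. Fleischer showed that iterative rounding solves this problem within a factor of 2. She did so by proving that every nonzero basic solution of every residual linear program has a component of value at least 1/2. Her proof develops an uncrossing theory for cuts made of both edges and vertices.

We give a self-contained proof that uncrosses only ordinary edge cuts. Given a basic solution, we replace each vertex by a tree of edges of value 1. For requirements in {0, 1, 2}, the result is a basic solution of an *edge*-connectivity linear program with the same fractional values. The standard argument for edge connectivity, which we include, then finishes the proof.

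## 1 Introduction

Let $G=(V,E)$ be an undirected graph with at least two vertices and with edge costs $c\ge 0$. We allow parallel edges but no loops. Each unordered pair $s,t$ of distinct vertices has a nonnegative integer requirement $r_{st}$. The *minimum cost edge connectivity problem* (MCEC) asks for a cheapest subgraph containing $r_{st}$ edge-disjoint $s$–$t$ paths for every pair. In the *minimum cost vertex connectivity problem* (MCVC), these paths must also have no inner vertex in common. We study $\{0,1,2\}$-MCVC, the case in which no requirement exceeds 2.

Jain [9] introduced iterative rounding and used it to obtain a 2-approximation for MCEC. His analysis has two steps. First, *uncrossing* shows that a basic solution of the linear relaxation is determined by a laminar family of cuts. Then *counting* over this family finds a variable of value at least 1/2. Nagarajan, Ravi and Singh [11] shortened the second step by using fractional tokens, a device also found in [1].

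For $\{0,1,2\}$-MCVC, Fleischer [4] obtained a factor of 2, improving on the factor of 3 of Ravi and Williamson [12]. See also the journal paper of Fleischer, Jain and Williamson [5]. A cut is now a pair of sets, namely one side and a set of deleted vertices, and both of Jain's steps are redone for such pairs. In [4] this takes:

- a new notion of supermodularity, verified by cases and shown to persist when edges are fixed;
- an uncrossing lemma with three outcomes;
- a further case analysis to show that uncrossing makes progress;
- a counting argument adapted to set pairs.

The token argument of [11] shortens the counting for set pairs as well, but it still starts from an uncrossed family of them. Set pair uncrossing followed by token counting is the simplest earlier route that we know.

In this paper we prove Fleischer's theorem, for the same linear program and the same algorithm, without ever uncrossing or counting set pairs. The cuts that delete a fixed vertex $v$ are ordinary edge cuts of $G-v$, so the tight ones are spanned by a laminar family. We substitute the tree of this family for $v$. Deleting $v$ then corresponds to cutting one tree edge, and the basic solution becomes a basic solution of an edge connectivity program.

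This Lifting Lemma (Lemma 3) is our contribution. Its proof is short, and it reduces the four items above to Jain's two steps for ordinary sets. Those two steps are known, and we prove them in full as Lemmas 1 and 2. The lifting also explains why the edge and vertex problems have the same bound of 1/2.

Vertex gadgets have been used for related purposes. The closest construction that we know is due to Marx and Végh [10]. They split the cut vertices of a given connected graph in order to reduce 2-vertex-connectivity augmentation to its edge version. Our trees are instead built from the tight cuts of a fractional solution, and they appear only in the analysis. Haddadan and Newman [8] pass from vertex to edge connectivity in a special tree augmentation setting by subdividing edges. Chekuri and Rukkanchanunt [2] remove set pairs from the 2-approximation for element connectivity [3, 5], using a hypergraph reduction of Zhao, Nagamochi and Ibaraki [13]. That reduction replaces only vertices without requirements, whereas here a vertex may have requirements and also lie in a cut.

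Section 2 states the main theorem and derives the approximation guarantee from it. Section 3 proves the main theorem. Section 4 illustrates the lifting and its limits, and Section 5 treats the running time.

## 2 A 2-approximation

For disjoint sets $S,A\subseteq V$, let $\delta(S,A)$ be the set of edges between $S$ and $V\setminus(S\cup A)$, and let
$$f(S,A)=\max\{r_{st} : s\in S,\ t\in V\setminus(S\cup A)\},$$
where an empty maximum is 0. We write $\delta(S)$ and $f(S)$ when $A=\emptyset$, and $\delta(S,v)$ and $f(S,v)$ when $A=\{v\}$. A set *separates* two vertices if it contains exactly one of them. For $J\subseteq E$, put $x(J)=\sum_{e\in J}x(e)$. The relaxation used in [4] is
$$
\begin{array}{lll}
\min & cx\\
\text{s.t.} & x(\delta(S,A))\ge f(S,A)-|A| & \text{for all disjoint } S,A\subseteq V,\\
& 0\le x(e)\le 1 & \text{for all } e\in E.
\end{array}
\qquad\textbf{(MCVC)}
$$
Keeping only the bounds and the cut constraints with $A=\emptyset$ gives the edge connectivity relaxation, which we call **(MCEC)**. A *basic solution* of either program is a vertex of its feasible polytope.

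**Theorem 1 (Menger).** *For distinct vertices $s,t$ of a graph, the maximum number of $s$–$t$ paths that pairwise share no edge and no inner vertex equals the minimum of $|\delta(S,A)|+|A|$ over disjoint sets $S,A$ with $s\in S$ and $t\notin S\cup A$.*

Hence the integral solutions of (MCVC) are exactly the feasible subgraphs.

For $F\subseteq E$, the *residual LP of $F$* has variables $0\le x(e)\le 1$ for $e\in E\setminus F$. It minimizes their cost subject to
$$x(\delta(S,A)\setminus F)\ \ge\ f(S,A)-|A|-|\delta(S,A)\cap F|\qquad\text{for all disjoint } S,A\subseteq V.$$
Its feasible region is a copy of the face of (MCVC) on which all edges of $F$ have value 1. Since parallel edges are allowed, this also covers an arbitrary fixed edge set $F$ on $V$: add its members to $G$ as new edges.

The main theorem is the following. Its second sentence is Theorem 2 of [4], with the implicit exclusion of the zero solution made explicit.

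**Theorem 2.** *If all requirements lie in $\{0,1,2\}$, then every non-integral basic solution $x$ of (MCVC) has an edge $e$ with $\frac12\le x(e)<1$. Consequently, for every $F$, every nonzero basic solution of the residual LP of $F$ has a component of value at least $\frac12$.*

The algorithm of [4, 9] starts with $F=\emptyset$. While $F$ is not feasible, it computes an optimal basic solution $x$ of the residual LP of $F$, and adds to $F$ the set $H$ of edges with $x(e)\ge\frac12$.

**Theorem 3.** *On a feasible instance of $\{0,1,2\}$-MCVC with nonnegative costs, the algorithm stops within $|E|$ rounds. It returns a feasible subgraph of cost at most twice the optimal value of (MCVC).*

*Proof.* Let $z(F)$ be the optimal value of the residual LP of $F$. If $F$ is not feasible, then $x\ne0$, so $H\neq\emptyset$ by Theorem 2. Since $x\le1$, the restriction of $x$ to $E\setminus(F\cup H)$ is feasible for the next residual LP. Thus
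$$z(F\cup H)\le z(F)-\sum_{e\in H}c(e)x(e)\le z(F)-\tfrac12c(H).$$
So $c(F)+2z(F)$ never increases, and the final set satisfies $c(F)\le 2z(\emptyset)$. □

## 3 The Lifting Lemma and Proof of Theorem

Deleting the edges of value 0 from a basic solution leaves a basic solution for the smaller graph, so we work with $x>0$. Let $D=\{e:x(e)<1\}$ be the set of fractional edges. The only bounds that hold with equality are those of the edges outside $D$. For both programs, the usual rank criterion therefore reads:

> **(R)** A feasible $x>0$ is basic if and only if the rows of the cut constraints that hold with equality, restricted to $D$, span $\mathbf R^D$.

Let $\chi(S)$ be the characteristic vector of $\delta(S)$. A nonempty proper subset $S$ of $V$ is *tight* if $x(\delta(S))=f(S)$.

A family $\mathcal L$ of nonempty proper subsets of $V$ is *laminar* if any two members are nested or disjoint. The *tree of $\mathcal L$* has node set $\mathcal L\cup\{V\}$ and root $V$. Each $S\in\mathcal L$ is joined by an edge $a_S$ to its parent, the smallest node that strictly contains it. For $u\in V$, let $\varphi(u)$ be the smallest node containing $u$. Then
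$$u\in S\iff \varphi(u)\text{ lies in the subtree rooted at }S.\tag{1}$$

The first two lemmas concern edge cuts only. Lemma 1 is due to Jain [9], and its proof is the standard one. The inequality for $f$ within it is the weak supermodularity of [6].

**Lemma 1 (Uncrossing).** *Let $x>0$ be feasible for (MCEC). There is a laminar family $\mathcal L$ of tight sets such that the span of $\{\chi(S):S\in\mathcal L\}$ contains $\chi(S)$ for every tight set $S$.*

*Proof.* The *sides* of a set are the set and its complement. The four *corners* of $S$ and $T$ are the intersections of a side of $S$ with a side of $T$. The two sets *cross* if no corner is empty. Complementing a set does not affect $f$, $\chi$, tightness or crossing.

Let $\mathcal M$ be a maximal family of pairwise non-crossing tight sets. It is closed under complements. Its members that avoid a fixed vertex form a laminar family with the same span, so it suffices to show that $\mathcal M$ has the required span.

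Suppose not. Among the tight sets $S$ with $\chi(S)$ outside the span, choose one that crosses the fewest members of $\mathcal M$. By maximality, $S$ crosses some $T\in\mathcal M$. Complement $S$ and $T$ as needed so that $S\setminus T$ is a corner with the least value of $f$. Since $f(X\cup Y)\le\max\{f(X),f(Y)\}$ for all $X,Y$, we have
$$f(S)\le f(S\cap T),\qquad f(T)=f(V\setminus T)\le f(V\setminus(S\cup T))=f(S\cup T).$$
Let $J$ be the set of edges between $S\setminus T$ and $T\setminus S$. Then
$$\chi(S)+\chi(T)=\chi(S\cap T)+\chi(S\cup T)+2\cdot\mathbf 1_J .$$
Taking inner products with $x$ gives
$$f(S)+f(T)\ \ge\ f(S\cap T)+f(S\cup T)+2x(J)\ \ge\ f(S)+f(T)+2x(J).$$
Hence $J=\emptyset$, and both $S\cap T$ and $S\cup T$ are tight. One of them, say $U$, must have $\chi(U)$ outside the span.

Suppose that $R\in\mathcal M$ does not cross $S$. It does not cross $T$ either. So a side of $R$ lies in a side $S'$ of $S$, and a side of $R$ lies in a side $T'$ of $T$. These are the same side of $R$, because $S'\cup T'\ne V$. This side lies within one corner, and $U$ is a union of corners, so $R$ does not cross $U$. Moreover, $T$ does not cross $U$. Thus $U$ crosses fewer members of $\mathcal M$ than $S$ does, a contradiction. □

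The proof of the next lemma is the token argument of [11], written in terms of fractional parts.

**Lemma 2 (Counting).** *For any integer requirements, every non-integral basic solution $x>0$ of (MCEC) has an edge $e$ with $\frac12\le x(e)<1$.*

*Proof.* Suppose that $x(e)<\frac12$ for all $e\in D$. Throughout this proof, restrict $x$ and all vectors $\chi(S)$ to $D$. By (R) and Lemma 1, there is a laminar family $\mathcal L$ of tight sets whose vectors form a basis of $\mathbf R^D$. For $S\in\mathcal L$, the number $\chi(S)\cdot x=f(S)-|\delta(S)\setminus D|$ is an integer.

For each of the $|D|+1$ nodes $S$ of the tree of $\mathcal L$, define
$$w_S=\chi(S)-\sum_{C\text{ child of }S}\chi(C),\qquad \tau_S=\sum_{e\in D}\big\langle w_S(e)\,x(e)\big\rangle,$$
where $\langle y\rangle=y-\lfloor y\rfloor$ and $\chi(V)=0$. Since $w_S\cdot x$ is an integer, so is $\tau_S$. Linear independence gives $w_S\ne0$. This includes the root, which has a child because $D\ne\emptyset$.

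Fix $e=uv\in D$. By (1), $e\in\delta(S)$ exactly when $a_S$ lies on the tree path from $\varphi(u)$ to $\varphi(v)$. So the nonzero values of $w_S(e)$, as $S$ varies, are as follows.

- If $\varphi(u)=\varphi(v)$, there are none.
- If one end of the path is a proper ancestor of the other, they are $1$ at the lower end and $-1$ at the upper end. They contribute $x(e)$ and $1-x(e)$.
- Otherwise they are $1$ at each end and $-2$ at the lowest common ancestor. They contribute $x(e)$, $x(e)$ and $1-2x(e)$.

Every listed contribution is positive, so every $\tau_S$ is at least 1. But each edge contributes at most 1 in total. Hence $|D|+1\le\sum_S\tau_S\le|D|$, a contradiction. □

We now turn to vertex connectivity.

**Lemma 3 (Lifting Lemma).** *Let all requirements lie in $\{0,1,2\}$, and let $x>0$ be a basic solution of (MCVC). There is a graph $G^*$, whose edges are those of $E$ together with some new ones, and there are requirements in $\{0,1,2\}$ on $G^*$, with the following property. The vector $x^*$ that equals $x$ on $E$ and 1 on the new edges is a basic solution of (MCEC) for $G^*$.*

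*Proof.* **The construction.** Fix $v\in V$. In $G-v$, give a pair $s,t$ requirement 1 if $r_{st}=2$, and requirement 0 otherwise. The constraints of (MCVC) with $A=\{v\}$ say that $x$, restricted to $G-v$, is feasible for this instance of (MCEC). Apply Lemma 1 to it, and discard the sets whose cut is empty. We obtain a laminar family $\mathcal L_v$ on $V\setminus\{v\}$ with
$$x(\delta(S,v))=1\quad\text{and}\quad f(S,v)=2\qquad\text{for all }S\in\mathcal L_v.\tag{2}$$
The rows of the constraints $(S,\{v\})$ with $S\in\mathcal L_v$ span the row of every constraint $(S,\{v\})$ that satisfies the two equations in (2). Let $T_v$ be the tree of $\mathcal L_v$, and let $\varphi_v$ be the associated map from $V\setminus\{v\}$ to its nodes.

To form $G^*$, take the disjoint union of the trees $T_v$, and let each edge $uv\in E$ join the node $\varphi_u(v)$ of $T_u$ to the node $\varphi_v(u)$ of $T_v$. The new edges are the tree edges. Two nodes of the same tree get requirement 2. Two nodes of different trees $T_u,T_v$ get requirement $r_{uv}$. We write $\delta^*$ for cuts in $G^*$.

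**The vector $x^*$ is feasible.** Let $X$ be a set of nodes of $G^*$. If $\delta^*(X)$ contains two or more tree edges, its value is at least 2, which suffices.

If it contains no tree edge, then $X$ is the union of the trees $T_u$ with $u\in Z$, for some $Z\subseteq V$. Its cut is $\delta(Z)$ and its requirement is $f(Z)$. So its constraint is the constraint $(Z,\emptyset)$ of (MCVC), which holds.

Suppose finally that $\delta^*(X)$ contains exactly one tree edge, say the edge $a_S$ of $T_v$. After complementing $X$ if necessary, $X$ consists of the subtree of $T_v$ rooted at $S$ and the trees $T_u$ with $u\in Z$, for some $Z\subseteq V\setminus\{v\}$. Let $Y=S\,\triangle\,Z$, and let $E(v,Y)$ be the set of edges of $G$ between $v$ and $Y$. For an edge $uv\in E$, its end in $T_u$ lies in $X$ exactly when $u\in Z$. By (1), its end in $T_v$ lies in $X$ exactly when $u\in S$. So we have the disjoint union
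$$\delta^*(X)=\{a_S\}\ \cup\ \delta(Z,v)\ \cup\ E(v,Y).\tag{3}$$

By (2), $S$ separates two vertices $s,t\ne v$ with $r_{st}=2$. Since $S=Z\,\triangle\,Y$, either $Z$ or $Y$ separates them too. If $Z$ does, then $x(\delta(Z,v))\ge1$, and the cut (3) has value at least 2. If $Y$ does, we use the inclusion $\delta(Y)\subseteq\delta(S,v)\cup\delta(Z,v)\cup E(v,Y)$. Together with (2) and (3), it gives
$$2\le x(\delta(Y))\le 1+x(\delta(Z,v))+x(E(v,Y))=x^*(\delta^*(X)).$$

**The vector $x^*$ is basic.** The vectors $x$ and $x^*$ have the same set $D$ of fractional edges. Consider a constraint $(S,A)$ of (MCVC) that holds with equality and has a nonzero row. By (R), it suffices to show that this row is spanned, on $D$, by tight cuts of $G^*$. Since $x>0$, we have $f(S,A)-|A|>0$, so $|A|\le1$.

If $A=\emptyset$, we saw above that the same constraint occurs in $G^*$. If $A=\{v\}$, then $S$ satisfies the equations in (2), so we may assume that $S\in\mathcal L_v$. Take $Z=S$ in (3). Then $Y=\emptyset$, and we obtain the cut $\{a_S\}\cup\delta(S,v)$. Its value and its requirement are both 2, and it agrees with $\delta(S,v)$ on $D$. □

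*Proof of Theorem 2.* Let $x$ be a non-integral basic solution of (MCVC). Delete the edges of value 0 and apply Lemma 3. By Lemma 2, some edge has $\frac12\le x^*(e)<1$. The new edges have value 1, so $e\in E$ and $x(e)=x^*(e)$.

Now take a nonzero basic solution of the residual LP of $F$. If it is integral, it has a component equal to 1. Otherwise, extend it by the value 1 on $F$. This gives a non-integral vertex of a face of (MCVC), and hence of (MCVC) itself. By the first part, some edge has value in $[\frac12,1)$, and this edge is not in $F$. □

## 4 Examples and Counterexamples

For a small example of the lifting, let $G$ be a cycle on $n\ge3$ vertices, with all requirements equal to 2 and all values equal to 1. Each $G-v$ is a path, and we may take $\mathcal L_v$ to consist of its proper nonempty initial segments. Then $T_v$ is a path on $n-1$ nodes, with the two edges at $v$ attached to its ends. So $G^*$ is a cycle of length $n(n-1)$. A cut of $G$ made of one vertex and one edge has become a cut of $G^*$ made of two edges.

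The assumption $r\le2$ cannot be dropped, as an example of Fleischer [4] shows. Let $k\ge3$. Take a clique $K$ on $k$ vertices whose edges have value 1. Join each vertex of a further $k$-set $U$ to every vertex of $K$ by an edge of value $1/k$. Pairs inside $K$ have requirement $k$, and all other pairs have requirement 1. It is shown in [4, Section 4] that this is a basic solution. All its fractional values are below $\frac12$, so by Lemma 2 it has no lifting to a basic solution of (MCEC) with integer requirements.

## 5 Algorithmic Details

The algorithm never constructs $G^*$. It only has to find optimal basic solutions of at most $|E|$ residual LPs.

To separate the cut constraints, give capacity 1 to the edges of $F$ and capacity $x(e)$ to the others. Constraints with $|A|\ge2$ hold trivially. For each $A$ with $|A|\le1$ and each pair $s,t\notin A$, compute a minimum $s$–$t$ cut in $G-A$ and compare its capacity with $r_{st}-|A|$. This finds a violated constraint whenever one exists. With $x=0$, the same test decides whether $F$ is feasible.

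Given a polynomial-time separation algorithm for a polytope defined by rational inequalities of polynomial size, the ellipsoid method finds an optimal vertex in polynomial time [7]. Thus, for rational costs, the algorithm of Theorem 3 is a polynomial-time 2-approximation. The version in which an edge may be bought repeatedly is handled by supplying two parallel copies of each edge.
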